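# Fundamental Limits of Sparse Millimeter Wave Channel Estimation From Partially Coherent Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how much training is needed to estimate a sparse millimeter wave channel under phase noise with circularly shifted Zadoff–Chu beams. Measurements arrive in packets of size $M$. Each packet has an unknown phase, which drifts within the packet as a Wiener process with step variance $\tau^2$. We show that $K$ paths require about $K+K^2/M+K^2\tau^2$ measurements. Necessity holds for every estimator and every preset choice of shifts, with no computational assumption. For sufficiency, we give a polynomial-time algorithm that uses random shifts and recovers all $K$-sparse channels simultaneously. Its guarantee holds for any bounded orthonormal system and extends to off-grid paths with no angular separation. With $m$ measurements, the drift leaves a normalized squared error of about $K^2\tau^2/m$, which is also optimal.

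## I. Introduction

Millimeter wave (mmWave) links depend on beamforming, which requires an estimate of the spatial channel. A channel with $K$ paths is sparse in angle, so compressed sensing (CS) recovers it from $K\operatorname{polylog}N$ measurements on an $N$-antenna array [2], [3]. An analog array can take these measurements by transmitting random circular shifts of a Zadoff–Chu (ZC) sequence. This count, however, assumes a common phase reference. In IEEE 802.11ad/ay, training is spread over $P$ packets of $M$ measurements. The oscillator phase is lost between packets and drifts within them. We determine how much additional training this costs.

Earlier work handles phase errors by using only magnitudes [4], or by estimating the errors jointly with the channel in a lifted space [5], [6]. The SparseLift guarantee [6] needs at least order $PK$ measurements here, that is, $M\gtrsim K$. Sparse spectral calibration [8] has guarantees for Gaussian matrices and multiple snapshots. Hu et al. [7] exploited the partially coherent structure with a two-stage algorithm. Yi, Myers and Joseph [1] proposed partially coherent matching pursuit (PC-MP) and gave a condition under which its first selected index is correct. That condition implies that a single packet already determines the channel. They left the entire support and off-grid effects open, and treated ZC beams and drift only in simulations. Finally, in Gaussian sparse phase retrieval, order $K\log N$ magnitudes determine the signal [9], and there is evidence of a *computational* barrier at $K^2$ [10], [11].

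We show that circulant training needs about $K$ measurements and about $K^2$ *pairs of mutually coherent measurements*. This requirement is information-theoretic, and random shifts with an efficient algorithm meet it for every $M\ge2$. Without drift, the resulting count is $K\sqrt P$ up to logarithms, in place of $KP$. The algorithm recovers the entire support and handles off-grid paths. It thus achieves both goals stated in [1], although it is not PC-MP.

Two estimates drive the proof. The first is a restricted isometry property for the dependent pairs inside packets. The second shows that, for every channel, some dictionary column is a usable phase reference. They build on the chaining arguments of [3], [12]. The lower bound uses Dirac combs, the classical extremal signals of [13], [2].

## II. Channel Model and Frame Structure

We use the system of [1]. The transmitter has a uniform linear array of $N\ge2$ antennas, where $N$ is a power of two, and the receiver has one antenna. The channel is
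$$\mathbf h=\sum_{k=1}^K h_k\mathbf a(\theta_k),\qquad \mathbf a(\theta)=\big(e^{\mathsf j\pi s\sin\theta}\big)_{s=0}^{N-1}.\tag{1}$$
It is *on the grid* if $x=\mathbf U\mathbf h$ is $K$-sparse, where $\mathbf U$ is the unitary discrete Fourier transform matrix.

Fix an odd root $0<q<N$. The ZC beams $\mathbf f_t[s]=e^{\mathsf j\pi q(s-t)^2/N}$, $t\in\mathbb Z_N$, are orthogonal and have norm $\sqrt N$. Using shifts $t_1,\dots,t_m$, where $m=MP$, the receiver observes
$$y_i=e^{\mathsf j\phi_i}\mathbf f_{t_i}^*\mathbf h+w_i,\qquad w_i\sim\mathcal{CN}(0,\sigma^2)\ \text{i.i.d.}$$
Within packets, the increments $\phi_i-\phi_{i-1}$ are i.i.d. $\mathcal N(0,\tau^2)$, with $0\le\tau\le1$. The first phase of each packet, called its offset, is arbitrary. The phase process, the shifts and the noise are mutually independent.

A global phase cannot be identified, so we measure error by $\operatorname{dist}(\hat x,x)=\min_\vartheta\|\hat x-e^{\mathsf j\vartheta}x\|$. We write $x_K$ for $x$ with all but its $K$ largest entries set to zero, and
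$$\mathcal E_K(x)=\|x-x_K\|+\|x-x_K\|_1/\sqrt K .$$
The symbols $c,C$ denote positive absolute constants, which $\lesssim$, $\asymp$ and $O(\cdot)$ suppress.

## III. Sparse Channel Estimation Algorithm

### A. Partially coherent CS model

Let $F$ have rows $\mathbf f_t^*\mathbf U^*$. Since the beams are orthogonal circular shifts,
$$F_{tk}=d_ke^{\mathsf j2\pi tk/N},\qquad |d_k|=1.\tag{2}$$
More generally, we allow any $F\in\mathbb C^{N\times D}$ and $\mu\ge1$ such that
$$|F_{tk}|\le\mu,\qquad \Pi=F^*F/N\ \text{ is an orthogonal projection}.\tag{3}$$
For (2), $D=N$, $\mu=1$ and $\Pi$ is the identity. Let row $i$ of $A$ be row $t_i$ of $F$, so that $y_i=e^{\mathsf j\phi_i}(Ax)_i+w_i$.

Assume $M\ge2$ and define the effective coherence length
$$L=\max\big\{1,\lfloor\tfrac12\min(M,K,\tau^{-2})\rfloor\big\},\qquad\text{so that}\quad \frac{K^2}{L}\asymp K+\frac{K^2}{M}+K^2\tau^2 .$$
Cut each packet into blocks of $2L$ consecutive measurements and discard the remainder. This gives $B\ge m/(4L)$ blocks. Let $S_b$ and $T_b$ be the two halves of block $b$, and put $n=BL^2$. With $\langle v,v'\rangle_J=\sum_{i\in J}\bar v_iv'_i$ and the associated norm $\|\cdot\|_J$, define
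$$\mathcal B(v_1,v_2;v_3,v_4)=\frac1n\sum_{b=1}^B\langle v_1,v_2\rangle_{S_b}\langle v_3,v_4\rangle_{T_b},\qquad \operatorname{rms}(v)^2=\mathcal B(1,1;v,v).$$
The packet offsets cancel in the matrix $R$ defined by
$$u^*Rv=u^*\Pi v+\mathcal B(Au,y;y,Av)-\mathcal B(Au,Av;y,y).\tag{4}$$
Without noise or drift, the last two terms are equal when $v=x$. This is an instance of the cross-relation used in blind identification [14].

### B. Partially coherent power iteration

We apply the truncated power method [15], [8] to $R$. The main difficulty is to find a starting point for *every* channel. We try each column of $A$ as a phase reference, using only measurements of comparable magnitude. Each trial solves a convex program resembling anchored phase retrieval [16], [17].

Let $\mathcal K=\{u:\|u\|\le2,\ \|u\|_1\le4\sqrt K\}$. Let $\Lambda$ be the set of integer powers of two in $[1/4,\,12\mu\sqrt K]$. For $\lambda\in\Lambda$, define the entrywise map
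$$\psi_\lambda(z)=z\,\big(1-|\log_2(|z|/\lambda)|\big)_+ ,$$
which vanishes unless $\lambda/2<|z|<2\lambda$. Finally, let $\mathcal T(v)=v_K/\|v_K\|$, with $\mathcal T(0)=e_1$.

**Algorithm 1: Partially coherent power iteration**

**Input:** $y,A,\Pi,K,L,\mu,\sigma$ and an iteration count $I$.

1. Set $\rho=\operatorname{rms}(y)$ and return $0$ if $\rho=0$. Replace $y$ by $y/\rho$ and form $R$.
2. For each $\lambda\in\Lambda$ and each column $k$:
   - Maximize $\operatorname{Re}\mathcal B(Au,\psi_\lambda(y);\psi_\lambda(y),Ae_k)$, to within $1/m$, over $u\in\mathcal K$ with $|(Au)_i|\le3\lambda$ whenever $\psi_\lambda(y_i)\ne0$.
   - Set $v_l=\mathcal B(Ae_l,y;\psi_\lambda(y),Au)$ for all $l$, and store the candidate $\mathcal T(v)$.
3. Select the candidate $z$ with the largest $|z^*Rz|$.
4. Repeat $I$ times: $z\leftarrow\mathcal T(Rz)$.

**Output:** $\hat x=\sqrt{(\rho^2-\sigma^2)_+}\;z/\max\{\operatorname{rms}(Az),1/2\}$.

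Step 2 consists of $D|\Lambda|$ second-order cone programs, so the running time is polynomial.

**Theorem 1.** *Let $F$ satisfy (3), let the shifts be i.i.d. uniform, and put $\ell=\log(NDm)$. There is an absolute constant $C_0$ such that, if*
$$m\ge C_0\,\mu^4\ell^{14}K^2/L,\tag{5}$$
*then the following holds with probability at least $1-1/(Nm)$. Simultaneously for all $x\neq0$ with $\Pi x=x$ and $\|x\|\ge C_0\sigma\sqrt\ell$,*
$$\operatorname{dist}(\hat x,x)\lesssim \mathcal E_K(x)+\mu^2\ell^6\frac{K}{\sqrt m}\Big(\frac{\sigma}{\sqrt L}+\tau\|x\|\Big)+2^{-I}\|x\|.\tag{6}$$

*Proof.* See Appendix A.

Condition (5) says that the number $n\asymp mL$ of coherent pairs exceeds $K^2$, up to logarithms. If $\sigma=\tau=0$, the error decays geometrically to zero for every $K$-sparse channel. Since $\hat x$ is $K$-sparse, it has exactly the right support whenever $x$ has $K$ nonzero entries that each exceed the error bound.

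Off-grid paths are nearly sparse in a frame of windowed exponentials whose windows shrink toward the ends of the array. We take this idea from time-frequency analysis [18].

**Theorem 2.** *For at least $99\%$ of the odd roots $q$, there is a polynomial-time estimator with the following property. Let the shifts be i.i.d. uniform and $m\ge CK^2\log^{24}(Nm)/L$. With probability at least $1-1/(Nm)$, every nonzero channel (1), with arbitrary angles and $\|\mathbf h\|\ge C\sigma\sqrt{\log(Nm)}$, satisfies*
$$\operatorname{dist}(\hat{\mathbf h},\mathbf h)\lesssim \frac{K\log^{11}(Nm)}{\sqrt m}\Big(\frac{\sigma}{\sqrt L}+\tau\|\mathbf h\|\Big)+(Nm)^{-10}\sum_k|h_k| .$$

*Proof.* See Appendix B.

## IV. Optimality

### A. A benchmark for all estimators

**Theorem 3.** *Let $F$ be given by (2), let $2\le K\le N$, and let $Q$ be the largest power of two not exceeding $K$. Fix any sequence of shifts, with repetitions allowed. Let the offsets be i.i.d. uniform and independent of the drift.*

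*(i) If $PM(M-1)<Q(Q-1)$, there are two orthogonal unit-norm $K$-sparse channels whose measurements have the same distribution.*

*(ii) For every estimator, there is a unit-norm $K$-sparse $x$ such that, with probability at least $c$,*
$$\operatorname{dist}(\hat x,x)^2\ge c\min\Big\{1,\ \frac{K^2\tau^2}{m\log(eM)}+\frac{K\sigma^2}{m}+\sigma^2\min\Big(\frac{K^2}{mM},\sqrt{\frac{K}{mM}}\Big)\Big\}.$$

*Proof.* See Appendix C.

### B. Results and discussion

*Training overhead.* Part (i) forces $m\gtrsim K^2/M$ and, since $m\ge M$, also $m\gtrsim K$. Part (ii) forces $m\gtrsim K^2\tau^2/\log(eM)$ for a small error. Together with Theorem 1, the optimal overhead is
$$K+K^2/M+K^2\tau^2$$
up to logarithmic factors. The coherent CS overhead is therefore retained exactly when both the packet length and the oscillator's coherence length $\tau^{-2}$ are at least about $K$. Repeating a ZC shift as a pilot in every packet cannot change this.

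For noiseless identifiability, part (i) is tight up to a constant. Split $2K$ consecutive shifts into groups of $\lfloor M/2\rfloor$, and use one packet for each pair of groups. This determines $2K$ consecutive Fourier samples up to a common phase, and hence $x$. Theorem 1 shows that ordinary random shifts nearly reach this count and give stable recovery.

*Estimation error.* For unit-norm sparse channels and large $I$, Theorem 1 gives the squared error
$$\frac{K\sigma^2}{m}+\frac{K^2\sigma^2}{mM}+\frac{K^2\tau^2}{m}$$
up to logarithms. The three terms are the known-phase error, the cost of the packet offsets and the floor due to drift. Theorem 3 matches this rate if $M\ge K$, or $\sigma^2\le M\tau^2$, or $mM\ge K^3$. In the remaining range, the bounds differ in the middle term.

*Scope.* The lower bounds concern worst-case channels and nonadaptive circulant training. The logarithmic exponents are not optimized, so Theorems 1 and 2 are scaling laws and give no useful numbers at the sizes simulated in [1].

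## V. Conclusions and Future Work

We determined the training overhead of sparse channel estimation with circulant beams under packet offsets and Wiener phase noise. About $K^2$ coherent pairs are necessary for any estimator. Up to logarithms, they also suffice for uniform polynomial-time recovery, on or off the grid, given about $K$ measurements. It remains to sharpen the logarithms and to settle the additive-noise term for short packets when $K^2<mM<K^3$.

## Appendix A: Proof of Theorem 1

### 1) Setup

Implicit constants below do not depend on $C_0$, which we take large. Put
$$\bar K=\mu^2K\ell^4,\qquad \delta=\ell\bar K/\sqrt n .$$
Since $mL/4\le n\le m^2$, condition (5) gives $K/m\le\delta\le2C_0^{-1/2}\ell^{-2}$. Also $L\le\bar K$ and $|\Lambda|\lesssim\ell$.

Write $w_i=\sigma e^{\mathsf j\phi_i}\nu_i$, where the $\nu_i$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of the phases and shifts. Let $\omega_i=e^{\mathsf j(\phi_i-\phi_{i_0})}$, where $i_0$ is the first index in the block of $i$. Algorithm 1 is unaffected by rotating a block of $y$, so we may take
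$$y_i=\omega_i\big((Ax)_i+\sigma\nu_i\big).$$

Let $\gamma=\mathcal B(1,\omega;\omega,1)$ and $\kappa=4\tau\sqrt{L\ell}$. With probability $1-O(e^{-3\ell})$,
$$\max_i|\nu_i|\le2\sqrt\ell,\qquad \max_i|\omega_i-1|\le\kappa,\qquad |\gamma|\ge1/2 .$$
The first two claims are Gaussian tail bounds. For the third, $\gamma$ is an average of $B\gtrsim C_0\ell$ independent variables of modulus at most one. By Jensen's inequality and $\tau^2L\le1$, their mean is at least $e^{-\tau^2L/2}>0.6$, so Hoeffding's inequality applies.

Fix such phases and condition on the bound for $\nu$. The points $(t_i,\nu_i)$ remain i.i.d. on $\mathbb Z_N\times\{|\nu|\le2\sqrt\ell\}$, with $\mathbb E\nu=0$ and $1-O(\delta)\le\mathbb E|\nu|^2\le1$. We identify a function $g$ on this domain with its vector of samples $g(i)=g(t_i,\nu_i)$. Products of vectors are entrywise, and $\mathbb Eg$ denotes the mean over a fresh point. Write $F_u(t)=(Fu)_t$, so that $\mathbb E[\bar F_uF_v]=u^*\Pi v$.

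Let $\operatorname{clip}_\lambda$ be the projection onto the disc of radius $3\lambda$. The class $\mathcal G$ consists of the constant $1$ and all functions
$$\varphi(F_u+\varsigma\nu),\qquad u\in\mathcal K,\quad 0\le\varsigma\le\ell^{-1/2},\quad \varphi\in\{\mathrm{id},\psi_\lambda,\operatorname{clip}_\lambda:\lambda\in\Lambda\}.$$
Each $\varphi$ is $3$-Lipschitz and satisfies $|\varphi(z)|\le|z|$. Every $g\in\mathcal G$ therefore has $\mathbb E|g|^2\le5$ and $|g|\le\eta_0:=6\mu\sqrt K$. Put $\eta_r=2^{-r}\eta_0$.

### 2) Concentration and approximation

The first lemma uses the method of mixtures [19].

**Lemma 1.** *Let $X_i$ be independent bounded complex variables and $V=\sum_i(|X_i|^2+\mathbb E|X_i|^2)$. Then $|\sum_i(X_i-\mathbb EX_i)|\le9\sqrt{HV}$ with probability at least $1-4e^{-H}$.*

*Proof.* Let $\xi_i$ be the real part of $X_i-\mathbb EX_i$, and let $\Xi=\sum_i\xi_i$. We have $e^{s-s^2/2}\le1+s+s^2/2$ for real $s$, and $\sum_i(\xi_i^2+\mathbb E\xi_i^2)\le3V$. Hence $\mathbb E\exp(\theta\Xi-3\theta^2V/2)\le1$ for every real $\theta$.

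Put $v=\mathbb EV\le2V$, which we may assume is positive. Averaging over $\theta\sim\mathcal N(0,1/(3v))$ gives
$$\mathbb E\Big[\sqrt{\tfrac{v}{v+V}}\,\exp\Big(\tfrac{\Xi^2}{6(v+V)}\Big)\Big]\le1 .$$
By Cauchy–Schwarz, $\mathbb E\exp(\Xi^2/(12(v+V)))\le2$, and so $\mathbb E\exp(\Xi^2/(36V))\le2$. Apply Markov's inequality, and repeat for the imaginary parts. ∎

**Lemma 2.** *For each $r\ge1$, there is a deterministic family of at most $\exp(C4^r\ell^2)$ functions with the following property. Every $g\in\mathcal G$ has an approximant $g^{(r)}$ in the family with $|g^{(r)}-g|\le\eta_r$ and $|g^{(r)}|\le|g|$ everywhere.*

*Proof.* The constant function approximates itself. For the others we use Maurey's argument. Each $u\in\mathcal K$ is the mean of a random vector whose values are $0$, $\pm4\sqrt{2K}e_k$ or $\pm4\mathsf j\sqrt{2K}e_k$. By Hoeffding's inequality and a union bound over $t$, some average $u'$ of $\lceil C4^r\ell\rceil$ such vectors has $|F_{u'}-F_u|\le\eta_r/12$. There are at most $\exp(C4^r\ell^2)$ such averages.

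Rounding $\varsigma$ to a grid of $O(2^r)$ values adds an error of at most $\eta_r/12$. After applying $\varphi$, the error is at most $\eta_r/2$. Finally, reduce the modulus by $\eta_r/2$, stopping at zero. ∎

Set $g^{(0)}=0$. For a product $U=\bar g_1g_2$ of members of $\mathcal G$, define
$$U_r=\overline{g_1^{(r)}}g_2^{(r)}-\overline{g_1^{(r-1)}}g_2^{(r-1)} .$$
Then
$$|U_r|\le\min\{3\eta_r(|g_1|+|g_2|),\ 2|g_1||g_2|\},\tag{7}$$
and $U_r$ lies in a deterministic family of size at most $\exp(C4^r\ell^2)$.

We truncate all telescoping sums at $r=\lceil4\log_2m\rceil=O(\ell)$. Since $\eta_0^2\le m$, this changes each form $\mathcal B$ below by $O(m^{-2})$, which is negligible in all our bounds. We apply Lemma 1 to every member of these families with $H_r=C_14^r\ell^2$. For a large constant $C_1$, all the union bounds below together fail with probability $O(e^{-3\ell})$. The total failure probability is then at most $1/(Nm)$. Note that
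$$H_r\eta_r^2\asymp\bar K/\ell^2.\tag{8}$$

### 3) Restricted isometry for coherent pairs

**Lemma 3.** *Fix $\alpha,\beta\in\mathbb C^m$ with entries of modulus at most one. With probability $1-O(e^{-3\ell})$, the following hold uniformly over $\mathcal G$:*

*(a) $\|g\|_J^2\lesssim\bar K$ for every half-block $J$;*

*(b) $\Sigma:=\sup_{g,g'\in\mathcal G}\sum_b\|g\|_{S_b}^2\|g'\|_{T_b}^2\lesssim n$;*

*(c) $\mathcal B(g_1,\alpha g_2;\beta g_3,g_4)=\mathcal B(1,\alpha;\beta,1)\,\mathbb E[\bar g_1g_2]\,\mathbb E[\bar g_3g_4]+O(\delta)$.*

*Proof.* For (a), take $U=|g|^2$. By Lemma 1, (7) and (8),
$$\Big|\sum_{i\in J}(U_r(i)-\mathbb EU_r)\Big|\lesssim\ell^{-1}\sqrt{\bar K(\|g\|_J^2+L)} .$$
Summing over $r$ gives $\|g\|_J^2\lesssim L+\sqrt{\bar K(\|g\|_J^2+L)}$, which implies (a).

Next let $U=\bar g_1g_2$ and $U'=\bar g_3g_4$. For scales $r\le r'$, put
$$a_b=\sum_{i\in S_b}\alpha_iU_r(i),\qquad a_b'=\sum_{i\in T_b}\bar\beta_iU'_{r'}(i).$$
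The deviation contributed by these two scales is
$$\sum_ba_b(a_b'-\mathbb Ea_b')+\sum_b(a_b-\mathbb Ea_b)\,\mathbb Ea_b' .\tag{9}$$

For the first sum, condition on the first halves of all blocks. Apply Lemma 1 with $H_{r'}$ and a union bound over $(U_r,U'_{r'})$. By (7) and (a), $|a_b|^2\lesssim\bar K\|g_1\|_{S_b}^2$. Thus
$$V\lesssim\eta_{r'}^2\bar K\sum_b\|g_1\|_{S_b}^2\big(\|g_3\|_{T_b}^2+\|g_4\|_{T_b}^2+L\big)\lesssim\eta_{r'}^2\bar K\Sigma ,$$
where we used $L=\|1\|_{T_b}^2$.

In the second sum, $\mathbb Ea_b'=\mathbb E[U'_{r'}]\sum_{i\in T_b}\bar\beta_i$. The scalar $\mathbb E[U'_{r'}]=O(1)$ factors out, so the union bound runs only over $U_r$. We use $H_r$, with $V\lesssim\eta_r^2L\Sigma$.

By (8), the expression (9) is $O(\bar K\sqrt\Sigma/\ell)$. For $r>r'$, exchange the roles of the two halves. Summing over the $O(\ell^2)$ pairs of scales proves (c) with error $O(\ell\bar K\sqrt\Sigma/n+m^{-2})$.

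Apply this estimate also with $\alpha=\beta=1$, $g_1=g_2$ and $g_3=g_4$. It gives $\Sigma\lesssim n+\delta\sqrt{n\Sigma}$. This proves (b), and hence (c). ∎

We use Lemma 3 for the weight pairs $(1,1)$ and $(\omega,\omega)$. If $\tau>0$, we also use it for $((\omega-1)/\kappa,\omega)$ and $(1,(\omega-1)/\kappa)$.

### 4) Averaging over reference columns

A single column may carry a signal of size only $K^{-1/2}$, so the error in Lemma 3 is too large for Step 2. The next lemma bounds the combined error of $K$ columns by the same $\delta$.

For $Y=F_x+\varsigma\nu$ with $x\in\mathcal K$ and $0\le\varsigma\le\ell^{-1/2}$, and for $\lambda\in\Lambda$, put $Z=\psi_\lambda(Y)$ and $g_u=\operatorname{clip}_\lambda(F_u)$. Define
$$\Gamma_k=\mathcal B(1,\omega;\omega Z,F_{e_k}),\qquad \epsilon_k=\sup_{u\in\mathcal K}\big|\mathcal B(g_u,\omega Z;\omega Z,F_{e_k})-\Gamma_k\mathbb E[\bar g_uZ]\big| .$$

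**Lemma 4.** *With probability $1-O(e^{-3\ell})$, we have $\sum_{k\in\Omega}\epsilon_k^2\lesssim\delta^2$ for all such $Y,\lambda$ and all sets $\Omega$ of at most $K$ columns.*

*Proof.* Let $U=\bar g_uZ$ and $Z_{r'}=Z^{(r')}-Z^{(r'-1)}$. Both $U_r$ and $Z_{r'}$ vanish where $Z$ does. Elsewhere, $|Y|\asymp\lambda$ and $|g_u|,|Z|\le3\lambda$. Hence
$$|U_r|\lesssim\min(\eta_r,\lambda)|Y|,\qquad |Z_{r'}|\lesssim\lambda^{-1}\min(\eta_{r'},\lambda)|Y| .$$
The contribution of the scales $(r,r')$ to the difference defining $\epsilon_k$ is
$$G_k(u)=\frac1n\sum_bc_{bk}\sum_{i\in S_b}\omega_i\big(U_r(i)-\mathbb EU_r\big),\qquad c_{bk}=\langle\omega Z_{r'},F_{e_k}\rangle_{T_b}.$$

Let $\bar r=\max(r,r')$ and condition on the second halves. Lemma 1, with a union bound over $(k,U_r,Z_{r'})$, gives
$$|G_k(u)|^2\lesssim n^{-2}H_{\bar r}\min(\eta_r,\lambda)^2\sum_b|c_{bk}|^2\big(\|Y\|_{S_b}^2+L\big).$$
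The right side does not depend on $u$. Unit vectors supported on $\Omega$ lie in $\mathcal K$, so duality and Lemma 3(a) give
$$\sum_{k\in\Omega}|c_{bk}|^2\lesssim\bar K\|Z_{r'}\|_{T_b}^2 .$$
Moreover, $\min(\eta_r,\lambda)\min(\eta_{r'},\lambda)/\lambda\le\eta_{\bar r}$. Therefore
$$\sum_{k\in\Omega}\sup_u|G_k(u)|^2\lesssim n^{-2}H_{\bar r}\eta_{\bar r}^2\bar K\Sigma\lesssim\frac{\bar K^2}{\ell^2n}.$$
The triangle inequality in $\mathbb R^\Omega$, over the $O(\ell^2)$ pairs of scales, completes the proof. ∎

### 5) Analysis of the algorithm

The rest of the proof is deterministic on the events above, and so holds for all $x$ at once. Write $\mathcal E=\mathcal E_K(x)$.

*Normalization.* Every vector $v$ lies in $\|v\|_*\mathcal K$, where $\|v\|_*=\|v\|+\|v\|_1/\sqrt K$. Lemma 3(c) with $g_1=g_2=1$ gives $\operatorname{rms}(g)^2=\mathbb E|g|^2+O(\delta)$ on $\mathcal G$. In particular,
$$\operatorname{rms}(Av)\lesssim\|v\|_* .\tag{10}$$
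Thus $\|\hat x\|\le2\rho\lesssim\|x\|+\mathcal E$. This proves (6) unless $\mathcal E\le c\|x\|$ for a small constant $c$, which we now assume.

Then $x/\|x\|\in\mathcal K$ and $\rho^2=(1+O(\delta))\|x\|^2+\sigma^2\mathbb E|\nu|^2$. Divide $x$, $y$ and $\sigma$ by $\rho$. We now have $y=\omega Y$ with $Y=F_x+\sigma\nu\in\mathcal G$, and
$$0.9\le\|x\|\le1.1,\qquad |\sigma\nu|\le1/4,\qquad \mathbb E|Y|^2=1+O(\delta),\qquad \mathbb E[\bar F_uY]=u^*x .$$

*The matrix $R$.* Applying Lemma 3 to (4) gives
$$u^*Rv=\gamma\,u^*xx^*v+O(\delta),\qquad u,v\in\mathcal K.\tag{11}$$
For $v=x$ the error is smaller. Since $F_x=Y-\sigma\nu$,
$$\begin{aligned}u^*Rx=u^*x&+\mathcal B(F_u,(\omega-1)Y;\omega Y,F_x)+\mathcal B(F_u,Y;(\omega-1)Y,F_x)\\&-\sigma\mathcal B(F_u,Y;Y,\nu)+\sigma\mathcal B(F_u,\nu;Y,Y).\end{aligned}$$
Apply Lemma 3 to each form, using $\nu/\sqrt\ell\in\mathcal G$. This yields
$$u^*Rx=\gamma'u^*x+O(\Delta),\qquad \Delta=(\kappa+\sigma\sqrt\ell)\,\delta,\tag{12}$$
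where $\gamma'=\gamma\|x\|^2+1-\mathbb E|Y|^2$. Here $|\gamma'|\ge1/3$, and $\Delta\lesssim\sqrt\ell\,\delta$ is small.

*Thresholding.* Suppose that $a\neq0$ and $|u^*(v-ax)|\le\epsilon$ for all $u\in\mathcal K$. Let $\tilde v$ be the restriction of $v$ to the union of the supports of $v_K$ and $x_K$. Both $\|\tilde v-ax\|$ and $\|\tilde v-ax_K\|$ are at most $\epsilon+|a|\mathcal E$. Also $\|\tilde v-v_K\|\le\|\tilde v-ax_K\|$. Hence $\|v_K-ax\|\le2\epsilon+2|a|\mathcal E$, and the angle between the complex lines satisfies
$$\sin\angle(\mathcal T(v),x)\lesssim\mathcal E+\epsilon/|a| .\tag{13}$$

*A good candidate.* By the choice of $\Lambda$, we have $|Y-\sum_\lambda\psi_\lambda(Y)|\le1/4$ and $\sum_\lambda|\psi_\lambda(Y)|\le|Y|$. Consequently,
$$\sum_{\lambda\in\Lambda}\Big(\operatorname{Re}\mathbb E[\bar F_x\psi_\lambda(Y)]-\big|\mathbb E[\bar F_{x-x_K}\psi_\lambda(Y)]\big|\Big)\ge\|x\|^2-\frac{\|x\|}4-2\mathcal E\ge\frac12 .$$
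So there is a level $\lambda$ for which $Z=\psi_\lambda(Y)$ satisfies
$$p:=|\mathbb E[\bar F_xZ]|\gtrsim1/\ell,\qquad |\mathbb E[\bar ZF_{x_K}]|\gtrsim1/\ell .$$

Let $\Omega$ be the support of $x_K$. By Lemma 3,
$$\sum_{k\in\Omega}x_k\Gamma_k=\gamma\,\mathbb E[\bar ZF_{x_K}]+O(\delta),$$
so $\sum_{k\in\Omega}|\Gamma_k|^2\gtrsim\ell^{-2}$. By Lemma 4, $\sum_{k\in\Omega}(\epsilon_k+1/m)^2\lesssim\delta^2$. Since $\ell^2\delta$ is small, some $k\in\Omega$ satisfies
$$\epsilon_k+1/m\le C\ell\delta|\Gamma_k|\le p|\Gamma_k|/4 .$$

Consider Step 2 for this pair $(\lambda,k)$. A feasible $u$ has $F_u=g_u$ at all samples where $Z\ne0$. Its objective value is therefore within $\epsilon_k$ of $\operatorname{Re}(\Gamma_k\mathbb E[\bar g_uZ])$.

At every point of the domain where $Z\ne0$, we have $|F_x|\le2\lambda+1/4\le3\lambda$. Thus every rotation of $x$ is feasible and is not clipped there, and the optimum is at least $p|\Gamma_k|-\epsilon_k$. It follows that the computed $u$ has $|\mathbb E[\bar g_uZ]|\ge p/2$.

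By Lemma 3, the resulting vector $v$ satisfies
$$u'^*v=\gamma\,\mathbb E[\bar Zg_u]\,u'^*x+O(\delta),\qquad u'\in\mathcal K .$$
By (13), this candidate has $\sin\angle(\mathcal T(v),x)\lesssim\mathcal E+\ell\delta$. By (11), every candidate has $|z^*Rz|=|\gamma|\|x\|^2\cos^2\angle(z,x)+O(\delta)$. Step 3 therefore selects a vector with $\sin\angle(z,x)\le1/2$.

*Iteration.* Write $z=ax+d$, where $d\perp x$ and $\zeta=\|d\|\le1/2$. Then $3/4\le|a|\le2$. Since $z-ax_K$ is $2K$-sparse, $\|d\|_*\lesssim\zeta+\mathcal E$. By (11) and (12),
$$|u^*(Rz-a\gamma'x)|\lesssim\Delta+\delta(\zeta+\mathcal E),\qquad u\in\mathcal K .$$
By (13), the next iterate has $\zeta_{\rm new}\le\zeta/2+C(\mathcal E+\Delta)\le1/2$. After $I$ iterations, $\zeta\lesssim2^{-I}+\mathcal E+\Delta$.

*Scale.* Expanding $1=\operatorname{rms}(F_x+\sigma\nu)^2$ and applying Lemma 3 to the terms containing $\nu$ gives $\operatorname{rms}(Ax)^2=1-\sigma^2+O(\Delta)$. By (10),
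$$\operatorname{rms}(Az)=|a|\sqrt{1-\sigma^2}+O(\zeta+\mathcal E+\Delta).$$
The main term exceeds $1/2$, so $\hat x=(a/|a|)x+O(\zeta+\mathcal E+\Delta)$. Finally,
$$\Delta\lesssim\mu^2\ell^6\frac K{\sqrt m}\Big(\tau+\frac\sigma{\sqrt L}\Big).$$
Undoing the normalization gives (6). ∎

## Appendix B: Proof of Theorem 2

*The frame.* Let $\chi_0(s)=e^{-1/(1-s^2)}$ on $(-1,1)$ and zero elsewhere, and put $\chi=\chi_0/(\sum_{r\in\mathbb Z}\chi_0(\cdot-r)^2)^{1/2}$. We use standard facts about the Gevrey class of functions whose $p$th derivatives are bounded by $C^{p+1}(p!)^2$ [20]. It contains $\chi_0$, and it is closed under products and under composition with analytic maps, with constants depending only on those of the given functions. In particular, it contains $\chi$.

For integers $|r|\le\log_2N$, define
$$W_r(s)=\chi\Big(\log_2\frac{s+1}{N-s}-r\Big)\quad(-1<s<N),\qquad N_r=4N2^{-|r|},$$
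with $W_r=0$ elsewhere. Then $\sum_rW_r(s)^2=1$ for $s=0,\dots,N-1$. The support of $W_r$ has length at most $3N_r/4$ and lies at distance at least $N_r/12$ from both $-1$ and $N$. Rescaling by $N_r$ therefore gives $\|W_r^{(p)}\|_\infty\le C^{p+1}(p!)^2N_r^{-p}$. Integrating by parts $p$ times and optimizing over $p$ yields
$$|\widehat W_r(\xi)|\lesssim N_re^{-c\sqrt{N_r|\xi|}} .$$

Define
$$(\Psi\mathbf h)_{r,k}=N_r^{-1/2}\sum_sW_r(s)\,\mathbf h[s]\,e^{-\mathsf j2\pi ks/N_r},\qquad0\le k<N_r .$$
By Parseval's identity, $\Psi$ is an isometry into $\mathbb C^D$ with $D\le12N$. Let $x=\Psi\mathbf h$, and let $F$ have rows $\mathbf f_t^*\Psi^*$. Then $(Fx)_t=\mathbf f_t^*\mathbf h$, $\Pi=\Psi\Psi^*$, $\Pi x=x$ and $\ell\asymp\log(Nm)$.

*Sparsity.* By Poisson summation, with $k_0=N_r(\sin\theta)/2$,
$$|(\Psi\mathbf a(\theta))_{r,k}|\lesssim\sqrt{N_r}\sum_{l\in\mathbb Z}e^{-c\sqrt{|k+lN_r-k_0|}} .$$
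In each window, keep the indices within cyclic distance $C\ell^2$ of $k_0$. The discarded entries have total absolute sum at most $(Nm)^{-10}$. Hence $\mathcal E_{K'}(x)\le2(Nm)^{-10}\sum_k|h_k|$ for $K'=\lceil C\ell^3\rceil K$.

*Bounded entries.* Each $W_r$ has total variation $O(1)$. By partial summation, an entry of $F$ in window $r$ is at most $CN_r^{-1/2}$ times the largest sum of the form
$$\Big|\sum_{s\in J}e^{\mathsf j(\beta s-\pi qs^2/N)}\Big|,$$
where $\beta$ is real and $J$ is an interval of at most $\min(N_r,N)$ integers. Expand the square and sum the resulting geometric series. The square is at most $|J|+\sum_{0<d<|J|}\|qd/N\|_{\mathbb T}^{-1}$, where $\|\cdot\|_{\mathbb T}$ is the distance to the nearest integer. Thus (3) holds with
$$\mu^2\lesssim1+\sum_rN_r^{-1}\sum_{0<d<\min(N_r,N)}\|qd/N\|_{\mathbb T}^{-1}.$$
For a uniform odd $q$, the number $qd/N$ modulo one is uniform over the odd multiples of $\gcd(d,N)/N$. Each summand of the inner sum therefore has mean $O(\log N)$. By Markov's inequality, $\mu\lesssim\log N$ for at least $99\%$ of the roots.

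Apply Theorem 1 with sparsity $K'$, which does not decrease $L$, and with $I=\lceil C\ell\rceil$. Return $\hat{\mathbf h}=\Psi^*\hat x$. Since $\mu^4\ell^{14}K'^2\lesssim\ell^{24}K^2$ and $\mu^2\ell^6K'\lesssim\ell^{11}K$, the claim follows. ∎

## Appendix C: Proof of Theorem 3

For $a\in\{0,\dots,Q-1\}$, let $u_a$ have entries $Q^{-1/2}\bar d_ke^{-\mathsf j2\pi ak/N}$ at the multiples $k$ of $N/Q$, and zeros elsewhere. These vectors are orthonormal and share a support of size $Q\le K$. By (2),
$$(Fu_a)_t=\sqrt Q\;\mathbf 1\{t\equiv a\bmod Q\}.$$
Call $t_i\bmod Q$ the *class* of measurement $i$.

*Offsets and drift.* For classes $a\ne b$ and $0\le\vartheta\le\pi$, put $x^\vartheta=(u_a+e^{\mathsf j\vartheta}u_b)/\sqrt2$. Then $\operatorname{dist}(x^0,x^\vartheta)=2\sin(\vartheta/4)$. Let $J_{ab}$ be the sum of $1/|i-i'|$ over pairs of measurements that share a packet, with $i$ in class $a$ and $i'$ in class $b$.

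The noiseless data are determined by the phases $\phi_i+\vartheta\mathbf 1\{i\text{ has class }b\}$ at the measurements in these two classes. In each packet, the first such phase is uniform modulo $2\pi$ and independent of the later increments. The increment between successive such indices $i<i'$ is Gaussian with variance $\tau^2(i'-i)$. Its mean is $\pm\vartheta$ if the class changes, and zero otherwise.

If $J_{ab}=0$, the law of the data therefore does not depend on $\vartheta$. A packet contains at most $\binom M2$ pairs of classes, so the hypothesis of (i) gives a pair with $J_{ab}=0$. Since $x^0\perp x^\pi$, this proves (i).

For $\tau>0$, the same description bounds the Kullback–Leibler (KL) divergence between the two laws by $\vartheta^2J_{ab}/(2\tau^2)$. Additive noise cannot increase it. Since
$$\sum_{a<b}J_{ab}\le m\sum_{0<d<M}\frac1d\le m\log(eM),$$
some pair has $J_{ab}\lesssim m\log(eM)/K^2$. Take $\vartheta=\min(\pi,\tau/\sqrt{J_{ab}})$. By Pinsker's inequality, the two laws have total variation distance at most $1/2$. For one of the two channels, the error is then at least $\sin(\vartheta/4)$ with probability at least $1/4$. This gives the first term in (ii).

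*Additive noise.* Let $\sigma>0$, and reveal the drift to the estimator so that it can be removed. After division by $\sigma$, a packet has the law $\mathbb P_v$ of $e^{\mathsf j\phi}v+\nu$, where $\phi$ is uniform and $\nu$ is standard complex Gaussian. If $\|v\|=\|v'\|$, then
$$\mathrm{KL}(\mathbb P_v,\mathbb P_{v'})\lesssim\min(1,\|v\|^2)\,\|v-v'\|^2.\tag{14}$$
Indeed, revealing $\phi$ gives the bound $\|v-v'\|^2$. If $\|v\|\le1$, the density $p_v=d\mathbb P_v/d\mathbb P_0$ is at least $e^{-1}$ by Jensen's inequality. Also $\mathbb E_0[p_vp_{v'}]=I_0(2|v^*v'|)$, where $I_0$ is the modified Bessel function. Bounding KL by the $\chi^2$ divergence gives
$$\mathrm{KL}\le2e\big[I_0(2\|v\|^2)-I_0(2|v^*v'|)\big]\lesssim\|v\|^2\|v-v'\|^2 .$$

Let $a$ be the least frequent class. The packets that contain it hold at most $mM/Q$ measurements. Let $n_b$ count all measurements of class $b$, and let $n_b'$ count those in packets containing class $a$. By Markov's inequality, there is a set $\mathcal A$ of at least $(Q-1)/2$ classes other than $a$ with
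$$n_b\lesssim m/K,\qquad n_b'\lesssim mM/K^2 .$$
For $0<\alpha\le1/2$ and signs $\varepsilon_b$, define the unit-norm $K$-sparse channels
$$x_\varepsilon=\sqrt{1-\alpha^2}\,u_a+\alpha|\mathcal A|^{-1/2}\sum_{b\in\mathcal A}\varepsilon_bu_b .$$

Outside class $a$, their noiseless measurements have modulus at most $2\alpha$. By (14), changing one sign gives a total divergence of at most
$$\frac{C\alpha^2}{\sigma^2}\min\Big\{\frac mK,\ \frac{mM}{K^2}+\frac{mM\alpha^2}{K\sigma^2}\Big\}.$$
This is at most $1/2$ if we choose
$$\alpha^2=c\min\Big\{1,\ \sigma^2\max\Big[\frac Km,\ \min\Big(\frac{K^2}{mM},\sqrt{\frac K{mM}}\Big)\Big]\Big\}.$$

Draw the signs uniformly, and decode them by taking the $x_{\hat\varepsilon}$ nearest to $\hat x$. As in Assouad's argument, each sign is wrong with probability at least $1/4$. Hence at least one eighth of the signs are wrong with probability at least $1/8$. Now $\operatorname{dist}(x_{\hat\varepsilon},x_\varepsilon)^2$ equals $4\alpha^2$ times the fraction of wrong signs, and $\operatorname{dist}(x_{\hat\varepsilon},x_\varepsilon)\le2\operatorname{dist}(\hat x,x_\varepsilon)$. For some $\varepsilon$, therefore, $\operatorname{dist}(\hat x,x_\varepsilon)^2\ge\alpha^2/8$ with probability at least $1/8$.

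A sum of three terms is at most three times the largest, so (ii) follows. ∎
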